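# Seminorm Penalization: The Orthogonal Design Is the Worst Case, with Applications in Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** She, Hu and Sun proved fast prediction rates for range penalization, a nondecomposable regularizer, under a regularity condition on the design. This paper treats all seminorms and all designs. The main theorem states that, up to universal constants, a penalized least squares fit is never more sensitive to noise than it is in the orthogonal design. Neither decomposability nor a restricted eigenvalue condition is assumed. A fast rate in the sequence model therefore determines the risk for every design and every mean: the risk equals the error of the noiseless fit, up to an explicit remainder. The proof rests on a new theorem about Gaussian distances to sections of convex sets. For polyhedral penalties, we also compute a sufficient regularization level without counting patterns, and identify soft thresholding as the extremal case.

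## I. Introduction

Suppose that $m$ clients hold designs $X_k\in\mathbb R^{n_k\times p}$ and responses $y_k$. Let $\beta_j\in\mathbb R^m$ collect their coefficients for feature $j$. She, Hu and Sun [1] estimate these coefficients by penalizing the sum of the ranges $\max\beta_j-\min\beta_j$. With squared loss, this is an instance of
$$
\hat\beta\in\arg\min_{\beta\in\mathbb R^d}\ \tfrac12\|y-X\beta\|^2+\lambda R(\beta),\tag{1}
$$
where $R$ is a seminorm. They found that the role of the support size is played by
$$
\tau^2=\sum_{j:\ \beta_j\text{ nonconstant}}\big(1/\overline M_j+1/\underline M_j\big),\tag{2}
$$
where $\overline M_j$ and $\underline M_j$ count the clients at the two extremes of $\beta_j$. Under a regularity condition, their "seesaw" argument bounds the prediction error by a multiple of $\lambda^2\tau^2$ plus a dimension term. The argument counts subspaces that cover the patterns of the range, so it is tied to that penalty. It leaves open which regularizers behave in this way, at what level $\lambda$, and what must be assumed about $X$.

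The general theories do not answer these questions. Those of [2], [3] need decomposability or a weak form of it. Those of [4], [5] allow more general penalties, but need a restricted eigenvalue or compatibility condition on an enlarged cone. The assumption-free bounds in [6] grow with the magnitude of the coefficients. For $X=I$, the worst-case risk is known to be a Gaussian distance to a subdifferential [7]. Bellec [8] gives lower bounds for general convex penalties.

The closest result is due to van de Geer [9]. She showed that the noisy lasso stays close to the noiseless lasso, assuming only an upper eigenvalue bound. Her proof uses the coordinatewise form of the $\ell_1$-norm.

This paper makes the following contributions.

1. *Transfer between designs.* For every seminorm, the effect of noise in any design is bounded by its effect in the orthogonal design (Theorem 1).
2. *Two-sided risk bounds.* The conclusion of [9] holds for a seminorm and all designs if and only if it holds for $X=I$. The design then enters through one quantity, which is also necessary (Corollary 1).
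3. *Regularization level.* For polyhedral penalties, the values of $\tau$ alone give a sufficient level, however many patterns there are (Theorems 3 and 4).
4. *Federated learning.* The operator norm in the bound of [1] can be replaced by a sparse one. For Gaussian designs with $n\ll p$ samples per client, this removes a factor of order $p/n$ (Corollary 2).

Section II describes patterns through faces, and Section III gives the statistical setting. Section IV contains the main results. Section V applies them, and Section VI is a summary. The remaining proofs are in the Appendix.

*Notations.* We write $\|\cdot\|$ for the Euclidean and operator norms, and $\Pi_A$ for the projection onto a closed convex set $A$. Both $\Pi_A$ and $I-\Pi_A$ are 1-Lipschitz. The letter $g$ denotes a standard Gaussian vector in the space under consideration, and $\gamma_L$ is its law on a subspace $L$. Relative entropy is written $\mathrm{KL}$, and $a\vee b=\max(a,b)$.

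## II. Faces: The Patterns of a Nondecomposable Seminorm

The dual ball $K=\{s:\langle s,\beta\rangle\le R(\beta)\text{ for all }\beta\}$ is compact and convex. The subdifferential $\partial R(\beta)$ is the set of maximizers of $\langle\cdot,\beta\rangle$ on $K$.

A *face* of a compact convex set is a nonempty convex subset that contains every segment of the set whose relative interior it meets. The set itself is a face. The maximizers of a linear function form an *exposed* face. We use these standard facts [10, §18]:

- Faces are compact, and a face of a face is a face.
- The relative interiors of the faces partition the set. The normal cone is constant on each of them.
- A proper face has smaller dimension and lies in a proper exposed face.

For a face $F\subset\mathbb R^d$, put
$$
\tau(F)=\min_{s\in F}\|s\|,\qquad \operatorname{codim}F=d-\dim F .
$$
Take $F=\partial R(\beta)$. For the $\ell_1$-norm, both $\tau(F)^2$ and $\operatorname{codim}F$ equal the support size. For the group range, $\tau(F)^2$ is (2), and $\operatorname{codim}F$ is the number of free parameters in the pattern of $\beta$.

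**Definition 1.** The *noise profile* of $R$ is
$$
\Psi(\lambda_0,t)=1\vee\sup_{F:\ \tau(F)\le t}\ \inf_{\|c\|\le 2t}\ \mathbb E\operatorname{dist}^2\big(g,\lambda_0(F-c)\big),
$$
where $F$ runs over the faces of $K$.

The profile involves no design. With $c=0$, the expectation is the denoising risk studied in [7]. The shift $c$ allows the bias to be removed. Since $F$ lies in its affine hull,
$$
\mathbb E\operatorname{dist}^2\big(g,\lambda_0(F-c)\big)\ge\operatorname{codim}F .\tag{3}
$$

## III. Seminorm-penalized Regression

Let $y=\mu+\epsilon\in\mathbb R^N$, where $\mu$ is arbitrary and $X\in\mathbb R^{N\times d}$ is fixed. We assume that
$$
\mathbb E f(\epsilon)\le\mathbb E f(\sigma g)\quad\text{for every convex }f.\tag{4}
$$
This implies $\mathbb E\epsilon=0$. It covers Gaussian noise. By [11], it also covers every centered sub-Gaussian vector, with $\sigma$ a universal multiple of its sub-Gaussian constant.

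Let $\beta_\lambda$ solve (1) with $\mu$ in place of $y$. The *noiseless error* is
$$
b_\lambda=\|\mu-X\beta_\lambda\|.
$$
It is controlled by the norm of a dual certificate, as in the source condition of inverse problems [12]:
$$
\tau_X(\beta)=\min\{\|u\|:X^\top u\in\partial R(\beta)\}
=\sup_{\|X\alpha\|\le1}\{-\delta R(\beta;\alpha)\}.\tag{5}
$$
Here $\delta R$ is the one-sided directional derivative, and $\min\emptyset=\infty$. The equality follows by separating $\partial R(\beta)$ from the image of a ball under $X^\top$.

**Lemma 1.** For every $\beta$, we have $b_\lambda^2\le\|\mu-X\beta\|^2+\lambda^2\tau_X(\beta)^2$. If $\tau_X(\beta)<\infty$ and $\mu=aX\beta$, then $b_\lambda\to\lambda\tau_X(\beta)$ as $a\to\infty$.

The limit is the large signal bias of [8]. To compare designs, take $\epsilon=g$ and define the worst-case effect of noise,
$$
\mathcal V_X(\lambda,t)=\sup_{\mu:\ b_\lambda\le\lambda t}\mathbb E\|X(\hat\beta-\beta_\lambda)\|^2 .
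$$

**Lemma 2.** For every seminorm and all $t'>t$, we have $\Psi(\lambda_0,t)\le1\vee\mathcal V_I(\lambda_0,t')$.

## IV. Main Results of Nonasymptotic Statistical Analysis

### A. Statistical Error

**Theorem 1.** Let $R$ be any seminorm, let $\|X\|\le1$, and let $\lambda_0,t>0$ and $V\ge\Psi(\lambda_0,2t)$. If
$$
\lambda\ge42\sigma\big(\lambda_0+16\sqrt V/t\big)\qquad\text{and}\qquad b_\lambda\le\lambda t,
$$
then
$$
\mathbb E\|X(\hat\beta-\beta_\lambda)\|^2\le\mathbb E\langle\epsilon,X\hat\beta\rangle\le7\sigma^2V.\tag{6}
$$
In particular, with $V=1\vee\mathcal V_I(\lambda_0,3t)$ and $\lambda\ge42(\lambda_0+16\sqrt V/t)$,
$$
\sup_{\|X\|\le1}\mathcal V_X(\lambda,t)\le7\,\big(1\vee\mathcal V_I(\lambda_0,3t)\big).
$$

When $\epsilon=\sigma g$, the middle term of (6) is $\sigma^2$ times the degrees of freedom of the fit. So the theorem also bounds the size of the fitted model.

**Corollary 1.** Suppose that $\Psi(\lambda_0,t)\le d_0+\rho^2t^2$ for all $t>0$, where $d_0\ge1$ and $\rho>0$. Let $\lambda\ge42\sigma(\lambda_0+36\rho)$. Then, for every $X$ with $\|X\|\le1$ and every $\mu$,
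$$
\Big|\big(\mathbb E\|X\hat\beta-\mu\|^2\big)^{1/2}-b_\lambda\Big|
\le\big(\mathbb E\|X(\hat\beta-\beta_\lambda)\|^2\big)^{1/2}
\le6\sigma\Big(\sqrt{d_0}\vee\frac{\rho\, b_\lambda}{\lambda}\Big).\tag{7}
$$
Conversely, suppose that the last inequality holds for $X=I$, $\epsilon=g$, $\sigma=1$, one value of $\lambda$, and all $\mu$. Then $\Psi(\lambda,t)\le36(d_0+\rho^2t^2)$ for all $t$.

*Proof.* Apply Theorem 1 with $t=(b_\lambda/\lambda)\vee(\sqrt{d_0}/\rho)$ and $V=5\rho^2t^2$, and use the triangle inequality. The converse follows from Lemma 2. ∎

For the lasso one may take $\lambda_0=\sqrt{2\log(2d)}$ and $d_0=\rho=1$. Then (7) recovers, up to constants, the comparison in [9].

*Remark 1 (**Regularity Condition**).* In Corollary 1, the number $\eta=6\sigma\rho/\lambda$ is less than $0.004$. Lemma 1 gives the oracle inequality
$$
\big(\mathbb E\|X\hat\beta-\mu\|^2\big)^{1/2}\le(1+\eta)\inf_\beta\big\{\|\mu-X\beta\|^2+\lambda^2\tau_X(\beta)^2\big\}^{1/2}+6\sigma\sqrt{d_0}.
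$$
If $\tau_X(\beta)<\infty$ and $\mu=aX\beta$ with $a\to\infty$, the lower limit of the left side is at least $(1-\eta)\lambda\tau_X(\beta)-6\sigma\sqrt{d_0}$. Thus $\tau_X$ is the exact regularity measure for rates that do not depend on the signal magnitude.

*Remark 2 (**Reference Design**).* Let $Q$ be any positive definite matrix with $X^\top X\preceq Q$. The substitution $\beta=Q^{-1/2}\beta'$ leaves the fitted values unchanged. It turns the design into $XQ^{-1/2}$, of norm at most one, and the dual ball into $Q^{-1/2}K$. Hence Theorem 1 holds for every $X$ if $\Psi$ is computed from $Q^{-1/2}K$. Section V uses $Q=I+X^\top X$.

*Remark 3 (**General Losses**).* Let the loss $\ell$ be differentiable and $\nu$-strongly convex in $X\beta$. Suppose that the effective noise $\epsilon=-\nabla\ell(X\beta^*)$ of [1] satisfies (4). Monotonicity of $\partial R$ gives $\nu\|X(\hat\beta-\beta^*)\|\le\|\epsilon-w\|$ whenever $X^\top w\in\lambda\partial R(\beta^*)$. Let $u$ attain the minimum in (5), and apply Theorem 2 below to $\partial R(\beta^*)-X^\top u$. For $t\ge\tau_X(\beta^*)$ and $X,V,\lambda$ as in Theorem 1, this yields
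$$
\nu\big(\mathbb E\|X(\hat\beta-\beta^*)\|^2\big)^{1/2}\le\lambda\tau_X(\beta^*)+\sigma\sqrt{7V}.
$$

Theorem 1 follows from a result on sections of convex sets. A convex set can be close to a Gaussian vector and still have a trivial section. For example, the cone $\{(u_0,u):u_0\ge\|u\|/\sqrt d\}$ is at mean distance $O(1)$ from $g$, but it meets $\{u_0=0\}$ only at its apex. The next theorem shows that nearby faces, like this apex, are the only obstruction.

**Theorem 2.** Let $A\subset\mathbb R^d$ be compact and convex with $0\in A$. Let $\lambda_0,t>0$ and $V\ge1$. Suppose that for every face $F$ of $A$ with $\tau(F)\le t$ there is a vector $c$ such that
$$
\|c\|\le5t,\qquad\mathbb E\operatorname{dist}^2\big(g,\lambda_0(F-c)\big)\le V.\tag{8}
$$
Then, for every $X\in\mathbb R^{N\times d}$ with $\|X\|\le1$ and every $\Lambda\ge21(\lambda_0+16\sqrt V/t)$,
$$
\mathbb E\operatorname{dist}^2\big(g,\{v\in\mathbb R^N:X^\top v\in\Lambda A\}\big)\le7V .
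$$

The proof uses two known facts.

(a) For Lipschitz functions $f_1,f_2$, the Gaussian covariance identity [13] states that
$$
\operatorname{Cov}(f_1(g),f_2(g))=\int_0^1\mathbb E\big\langle\nabla f_1(g),\nabla f_2(rg+\sqrt{1-r^2}\,g')\big\rangle\,dr,
$$
where $g'$ is an independent copy of $g$. This implies the Poincaré inequality $\operatorname{Var}f\le\mathbb E\|\nabla f\|^2$. Summing the identity over coordinates shows that any two 1-Lipschitz maps $\zeta,\theta$ of $g$ satisfy
$$
\mathbb E\langle\zeta-\mathbb E\zeta,\theta\rangle\le\mathbb E\operatorname{rank}\nabla\theta.\tag{9}
$$

(b) Talagrand's inequality [14] states that any random vector $Y$ can be coupled with $g$ so that $\mathbb E\|Y-g\|^2\le2\,\mathrm{KL}(Y\,\|\,\gamma)$.

Step 2 below is in the spirit of partial coloring [15]. Step 3 is a discrete form of the drift bound on entropy [16].

*Proof of Theorem 2.* Replacing $A$ by $A/t$, and $\lambda_0,\Lambda$ by $t\lambda_0,t\Lambda$, we may assume $t=1$. Put
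$$
h=16\sqrt V,\qquad T=\sqrt3(\lambda_0+h),
$$
and define, for $z\in A$,
$$
D(z)=\mathbb E\operatorname{dist}^2\big(g,\{v:X^\top v\in T(A-z)\}\big).
$$
Steps 1–4 prove the following claim, and Step 5 deduces the theorem from it.

*Claim.* Every face $F$ of $A$ with $\tau(F)\le\frac12$ contains a point $z_F$ with $\|z_F\|\le\frac{11}2$ and $D(z_F)\le7V$.

**Step 1: a subface with no nearby corners.** Consider the faces $G\subset F$ with $\tau(G)\le1$. By (3) and (8), each has $\operatorname{codim}G\le V$. Let
$$
\Phi(G)=\tau(G)^2-\frac{\operatorname{codim}G}{4V}.
$$
Choose such a $G$ with $\Phi(G)\le\Phi(F)$ and $\Phi(G)\le\inf\Phi+1/(8V)$. The first condition gives $\tau(G)^2\le\frac12$.

Let $H$ be a proper face of $G$ with $\tau(H)\le1$, and put $j=\dim G-\dim H\ge1$. The second condition gives
$$
\tau(H)^2-\tau(G)^2\ge\frac{j}{4V}-\frac1{8V}\ge\frac j{8V}.\tag{10}
$$
So the point $o\in G$ of least norm lies in no proper face of $G$. It is therefore in the relative interior of $G$, and is orthogonal to $L=\operatorname{span}(G-o)$.

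Put $B=G-o\subset L$. For $x\in B$, let $j(x)$ be the codimension in $L$ of the face of $B$ that has $x$ in its relative interior. Since $\|o+x\|^2=\tau(G)^2+\|x\|^2$, inequality (10) gives
$$
j(x)\le8V\|x\|^2\qquad\text{whenever }\|x\|^2\le\tfrac12.\tag{11}
$$

**Step 2: reducing a residual.** In this step and the next, $g\sim\gamma_L$. Let $\zeta=\zeta(g)\in L$ be 1-Lipschitz and centered, with $v=\mathbb E\|\zeta\|^2\le V$. We show that
$$
\mathbb E\operatorname{dist}^2(\zeta,hB)\le v/4.\tag{12}
$$

Let $\zeta'$ be the projection of $\zeta$ onto the ball of radius $h/\sqrt2$. Put
$$
f=\|\zeta-\zeta'\|=(\|\zeta\|-h/\sqrt2)_+,\qquad q=\mathbb P(f>0).
$$
Markov's inequality gives $q\le v/(128V)\le\min(1,v)/128$. The Poincaré inequality gives $\operatorname{Var}f\le q$, and Cauchy–Schwarz gives $(\mathbb Ef)^2\le q\,\mathbb Ef^2$. Hence
$$
e^2:=\mathbb Ef^2\le\frac q{1-q}\le\frac v{127},\qquad\|\mathbb E\zeta'\|\le e .
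$$

Write $\zeta'=hx+\theta$ with $hx=\Pi_{hB}\zeta'$. Both $\zeta'$ and $\theta$ are 1-Lipschitz in $g$. Because $0\in B$,
$$
h\|x\|\le\|\zeta'\|,\qquad\|\theta\|^2\le\langle\zeta',\theta\rangle .
$$
In particular, $\|x\|^2\le\frac12$.

Let $W$ be the direction space of the face of $B$ that has $x$ in its relative interior. The normal cone is constant there, so $(I-\Pi_{hB})(\zeta'+w)=\theta$ for small $w\in W$. At a point where $\zeta'$ and $\theta$ are differentiable, $\nabla\theta$ thus vanishes on the preimage of $W$ under $\nabla\zeta'$. By (11), almost surely
$$
\operatorname{rank}\nabla\theta\le j(x)\le\|\zeta\|^2/32 .
$$
Now (9) gives $\mathbb E\|\theta\|^2\le v/32+e(\mathbb E\|\theta\|^2)^{1/2}$, so $(\mathbb E\|\theta\|^2)^{1/2}\le\sqrt{v/32}+e$. Finally, $\operatorname{dist}(\zeta,hB)\le f+\|\theta\|$ and $32^{-1/2}+2\cdot127^{-1/2}<\frac12$. This proves (12).

**Step 3: from distance to entropy.** Let $c$ be the vector in (8) for the face $G$, and let $c_L$ be its projection onto $L$. Projecting (8) onto $L$ gives $\mathbb E\operatorname{dist}^2(g,\lambda_0(B-c_L))\le V$.

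Define $x_0(g)\in B$ by requiring $\lambda_0(x_0-c_L)$ to be the projection of $g$ onto $\lambda_0(B-c_L)$. The centered residual $\zeta_1=g-\lambda_0(x_0-\mathbb Ex_0)$ is 1-Lipschitz, and
$$
\mathbb E\|\zeta_1\|^2\le V,\qquad\lambda_0\|\mathbb Ex_0\|\le5\lambda_0+\sqrt V .
$$
For $i\ge1$, define $hx_i=\Pi_{hB}\zeta_i$ and $\zeta_{i+1}=\zeta_i-h(x_i-\mathbb Ex_i)$. Each $\zeta_i$ is centered and 1-Lipschitz. By (12),
$$
\mathbb E\|\zeta_i\|^2\le4^{1-i}V,\qquad h\|\mathbb Ex_i\|\le2^{1-i}\sqrt V .
$$
Moreover,
$$
g-\zeta_i(g)=\lambda_0(x_0-\mathbb Ex_0)+h\sum_{l=1}^{i-1}(x_l-\mathbb Ex_l).\tag{13}
$$

Take independent $g_1,g_2,\ldots\sim\gamma_L$ and $a_i=\sqrt3\,2^{-i}$. Then $\sum a_i^2=1$ and $\sum a_i=\sum(i-1)a_i=\sqrt3$. Set
$$
Y=\sum_{i\ge1}a_i\big(g_i-\zeta_i(g_i)\big).
$$
By (13), $Y=T(Z-\mathbb EZ)$, where $Z\in B$ is a convex combination of the points $x_l(g_i)$. Also
$$
T\|\mathbb EZ\|\le\sqrt3(5\lambda_0+3\sqrt V)\le5T.
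$$
Define $z_F=o+\mathbb EZ\in G$. Then
$$
\|z_F\|^2\le25+\tfrac12,\qquad\mathbb EY=0,\qquad Y\in T(G-z_F).\tag{14}
$$

We can also write $Y=\sum a_ig_i'$, where $g_1'=g_1$ and $g_{i+1}'=g_{i+1}-2\zeta_i(g_i)$. The vectors $g_1',\ldots,g_i'$ determine $g_1,\ldots,g_i$. Given them, $g_{i+1}'$ is Gaussian with mean $-2\zeta_i(g_i)$ and identity covariance. Since $\sum a_ig_i\sim\gamma_L$, the chain rule and data processing give
$$
\mathrm{KL}(Y\,\|\,\gamma_L)\le2\sum_i\mathbb E\|\zeta_i\|^2\le\tfrac83V.\tag{15}
$$

**Step 4: from entropy to sections.** The map
$$
Uv=\big(X^\top v,\ (I-XX^\top)^{1/2}v\big)
$$
is an isometry of $\mathbb R^N$ into $\mathbb R^d\times\mathbb R^N$. The subspace $M=\{v:X^\top v\in L\}$ has codimension at most $\operatorname{codim}G\le V$. Write $L\times\mathbb R^N$ as an orthogonal sum $L_1\oplus L_2$ with $L_1=UM$.

Append an independent standard Gaussian vector of $\mathbb R^N$ to $Y$. Split the result as $Y_1+Y_2$ with $Y_i\in L_i$. By (15) and the chain rule,
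$$
\mathbb E\,\mathrm{KL}\big(\operatorname{law}(Y_1\mid Y_2)\,\|\,\gamma_{L_1}\big)\le\tfrac83V .
$$
Apply Talagrand's inequality conditionally on $Y_2$. This produces $\xi\sim\gamma_{L_1}$, independent of $Y_2$, with $\mathbb E\|Y_1-\xi\|^2\le\frac{16}3V$.

We have $\mathbb E[Y_2\mid\xi]=\mathbb EY_2=0$. Hence $\mathbb E[Y_1+Y_2\mid\xi]$ lies in $L_1$, and equals $U\bar v$ for some $\bar v=\bar v(\xi)\in M$. By (14) and convexity,
$$
X^\top\bar v=\mathbb E[Y\mid\xi]\in T(A-z_F).
$$
Jensen's inequality gives $\mathbb E\|\bar v-U^{-1}\xi\|^2\le\frac{16}3V$, and $U^{-1}\xi\sim\gamma_M$. The Gaussian component orthogonal to $M$ adds at most $V$. So $D(z_F)\le7V$, which proves the claim.

**Step 5: returning to the origin.** For fixed $g$, the squared distance in $D(z)$ is the minimum of $\|g-v\|^2$ subject to a closed convex constraint on $(v,z)$. It is therefore convex and lower semicontinuous in $z$. By Fatou's lemma, the same holds for $D$. Thus $\mathcal Z=\{z\in A:D(z)\le7V\}$ is compact and convex. We show that
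$$
0\in\tfrac1{12}\mathcal Z+\tfrac{11}{12}A.\tag{16}
$$

Fix $w\in\mathbb R^d$ and let $s_\alpha=\Pi_A(\alpha w)$ for $\alpha\ge0$. This path is continuous and starts at $0$. Suppose that $\|s_\alpha\|\le\frac12$, and let $F$ be the face of $A$ on which $\langle\alpha w-s_\alpha,\cdot\rangle$ is largest. It contains $s_\alpha$, so the claim applies to it. Since $0\in A$ and $z_F\in F$,
$$
\alpha\langle w,s_\alpha\rangle\ge\|s_\alpha\|^2,\qquad
\alpha\langle w,z_F-s_\alpha\rangle=\langle s_\alpha,z_F-s_\alpha\rangle\ge-3 .
$$
Therefore
$$
\alpha\big\langle w,\tfrac1{12}z_F+\tfrac{11}{12}s_\alpha\big\rangle\ge\|s_\alpha\|^2-\tfrac14 .
$$
If $\|s_\alpha\|=\frac12$ for some $\alpha$, use that $\alpha$. Otherwise let $\alpha\to\infty$. In both cases, the support function of the compact convex set in (16) is nonnegative at $w$. As $w$ was arbitrary, (16) holds.

Write $0=\frac1{12}z+\frac{11}{12}x$ with $z\in\mathcal Z$ and $x\in A$. Then
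$$
\tfrac1{12}(A-z)=\tfrac1{12}A+\tfrac{11}{12}x\subset A.
$$
Since $12\sqrt3<21$, we get $T(A-z)\subset12TA\subset\Lambda A$. The bound $D(z)\le7V$ completes the proof. ∎

*Proof of Theorem 1.* Let $s=X^\top(\mu-X\beta_\lambda)/\lambda\in\partial R(\beta_\lambda)$, so that $\|s\|\le t$. Put $A=\partial R(\beta_\lambda)-s$.

A face of $A$ within distance $t$ of the origin has the form $F-s$, where $F$ is a face of $K$ with $\tau(F)\le2t$. Definition 1 supplies a shift $c$ for $F$ with $\|c\|\le4t$. So (8) holds with the shift $c-s$.

Let $\mathcal A=\{v:X^\top v\in\lambda A\}$ and $\Delta=X(\hat\beta-\beta_\lambda)$. For every $v\in\mathcal A$,
$$
\lambda s+X^\top(\epsilon-\Delta)\in\lambda\partial R(\hat\beta),\qquad
\lambda s+X^\top v\in\lambda\partial R(\beta_\lambda).
$$
Monotonicity of $\partial R$ gives $\langle\epsilon-\Delta-v,\Delta\rangle\ge0$. Taking $v=0$ yields $\|\Delta\|^2\le\langle\epsilon,\Delta\rangle$. For general $v\in\mathcal A$,
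$$
\langle\epsilon,\Delta\rangle\le\langle2\epsilon-v,\Delta\rangle-\|\Delta\|^2\le\tfrac14\|2\epsilon-v\|^2 .
$$
By (4), and Theorem 2 with $\Lambda=\lambda/(2\sigma)$,
$$
\mathbb E\langle\epsilon,X\hat\beta\rangle=\mathbb E\langle\epsilon,\Delta\rangle\le\tfrac14\mathbb E\operatorname{dist}^2(2\sigma g,\mathcal A)\le7\sigma^2V.
$$
This is (6). The last assertion follows from Lemma 2. ∎

### B. Regularization Level

In this part $K$ is a polytope. For $1\le i\le d$, let
$$
\tau_i=\min\{\tau(F):\operatorname{codim}F\ge i\}.
$$
By (3), $\Psi(\lambda_0,t)\ge i$ whenever $\tau_i\le t$. The same numbers give an upper bound.

**Theorem 3.** Let $0\le k<d$ and $\tau_{k+1}>t$. Put $H=\sum_{i=k+1}^d(\tau_i-t)^{-2}$. If $\lambda_0^2>2H$, then
$$
\Psi(\lambda_0,t)\le1+\frac{(\sqrt k+1)^2}{1-2H/\lambda_0^2}.
$$

The proof uses the subdivision that Rogers [17] introduced for sphere packing, and that Karasev [18] applied to volumes of cube sections.

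The constant 2 is sharp. For the $\ell_1$-norm, $\tau_i^2=i$, so $H\sim\log d$ for fixed $k$ and $t$. On the other hand, $\Psi\ge d\,\mathbb E(|g_1|-\lambda_0)_+^2$, which diverges if $\lambda_0^2=(2-\eta)\log d$ with $\eta>0$.

*Remark 4 (**A Deterministic Criterion**).* Suppose that $d_0\ge1$ and
$$
\operatorname{codim}F\le d_0+\rho^2\tau(F)^2\quad\text{for every face }F.\tag{17}
$$
Take $k=\lceil d_0+4\rho^2t^2\rceil$. For $i>k$, we have $(\tau_i-t)^{-2}\le4\rho^2/(i-d_0)$, so $H\le4\rho^2\log(ed)$. Theorem 3 then gives $\Psi(\lambda_0,t)\le4k+5$ at $\lambda_0=4\rho\sqrt{\log(ed)}$. If $k\ge d$, this bound is trivial.

Conversely, (3) shows that the hypothesis of Corollary 1 implies (17). Up to constants, (17) is thus necessary and sufficient for a polyhedral penalty to satisfy that hypothesis at some level.

A stronger form of (17) gives exact constants. Let $\bar\tau(F)\le\tau(F)$ be the distance from the origin to the affine hull of $F$. The two quantities agree for the $\ell_1$-norm and for the group range.

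**Theorem 4.** Suppose that $\operatorname{codim}F\le d_0+\bar\tau(F)^2$ for every face $F$. Let $X$ have rank $r$ and $\|X\|\le1$. Let $\mu=X\beta$ and $S=\tau_X(\beta)^2<\infty$. Then, for every $l=\lambda/\sigma>0$,
$$
\sigma^{-2}\,\mathbb E\|X(\hat\beta-\beta)\|^2\le d_0+S(1+l^2)+(r-d_0-S)\,\mathbb E(|g_1|-l)_+^2 .\tag{18}
$$

For $d_0=0$, the right side is the worst-case risk of soft thresholding on $S$-sparse vectors in $\mathbb R^r$ [19]. So the orthogonal lasso attains (18) for strong signals, and $\tau_X^2$ takes exactly the place of the support size.

## V. Applications in Federated Learning

### A. Range Penalization

Let $R$ be the group range on $\mathbb R^{pm}$, with $m\ge2$. Let $X$ be the block design formed from $X_1,\ldots,X_m$, and let $\mu=X\beta^*$.

**Corollary 2.** Put $t^2=\tau_X(\beta^*)^2+p/m^2$, assumed finite, and $q=\lfloor2mt^2\rfloor+1$. Suppose that every submatrix of at most $q$ columns of each $X_k$ has operator norm at most one. With $\lambda=2000\,\sigma m$,
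$$
\big(\mathbb E\|X(\hat\beta-\beta^*)\|^2\big)^{1/2}\le\lambda\tau_X(\beta^*)+8\sigma\big(m^2\tau_X(\beta^*)^2+p\big)^{1/2}.
$$

*Remark 5 (**Error Rate**).* Suppose that the regularity condition of [1] holds with constant $\kappa$. Applied to small perturbations, it gives $\tau_X(\beta^*)\le\tau/\kappa$ through (5). If $J$ rows are personalized, and each of their extremes holds a fixed fraction of the clients, then $\tau^2=O(J/m)$. The risk is then of order
$$
\sigma^2(Jm/\kappa^2+p).
$$
In [1], the first term is multiplied by $\max_k\|X_k\|^2$. For normalized Gaussian designs with $n$ rows and $q\log p\lesssim n\ll p$, that factor has order $p/n$. The sparse operator norms used here remain bounded.

### B. Pairwise Differences on a Graph

Let $R(\beta)=\sum_{\{i,j\}\in\mathcal E}|\beta_i-\beta_j|$, where $\mathcal E$ is the edge set of a connected graph on $d$ vertices. Write $\partial S$ for the set of edges leaving $S$, and let
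$$
\chi=\min_{0<|S|\le d/2}|\partial S|/|S|.
$$
Every face has the form $F=\partial R(\beta)$. Its codimension is the number of connected pieces on which $\beta$ is constant.

Let $S_+$ and $S_-$ be the vertices strictly above and strictly below a median of $\beta$. Put $e=|\partial S_+|+|\partial S_-|$. Every $s\in F$ sums to $\pm|\partial S_\pm|$ over $S_\pm$, so Cauchy–Schwarz gives $\tau(F)^2\ge\chi e$.

At most $e/\chi$ pieces lie in $S_+\cup S_-$. All but at most one of the other pieces send at least $\chi$ edges into that set. Hence
$$
\operatorname{codim}F\le1+2\tau(F)^2/\chi^2 .
$$
By Remark 4, the two-sided bound (7) holds with $d_0=O(1)$ and $\rho=O(1/\chi)$. It holds for all $\|X\|\le1$ and all $\mu$, once $\lambda$ exceeds a universal multiple of $\sigma\sqrt{\log d}/\chi$.

## VI. Summary

For every seminorm, the orthogonal design controls the effect of noise in all designs of no larger norm. When the sequence model has a fast rate, the risk in any such design is therefore determined by the noiseless problem. Decomposability plays no part. What matters is the Gaussian size of the faces of the dual ball near the origin.

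The results have three limitations. The constants in Theorem 1 are too large to serve as a tuning rule. The bounds concern prediction, since the coefficients need not be identifiable. Finally, the profile is a worst case over faces. It is large for penalties whose patterns can have many parameters and small $\tau$, such as total variation on a path. By Lemma 2, the worst case in the orthogonal design is then large as well.

## Appendix: More Technical Details

### A. Proofs of Lemmas 1 and 2

Let $G$ be the face of a compact convex set $C$ exposed by $w$. Then
$$
\Pi_C(aw+z)\to\Pi_Gz\qquad(a\to\infty).\tag{19}
$$
To see this, note that $x_a=\Pi_C(aw+z)$ maximizes $a\langle w,x\rangle-\frac12\|x-z\|^2$ on $C$. Comparison with $\Pi_Gz$ gives $\|x_a-z\|\le\|\Pi_Gz-z\|$ and $\langle w,x_a\rangle\to\max_C\langle w,\cdot\rangle$. So every limit point equals $\Pi_Gz$.

For Lemma 1, put $r=\mu-X\beta_\lambda$ and $e=\mu-X\beta$, and let $X^\top u\in\partial R(\beta)$. Monotonicity gives $\langle r-\lambda u,e-r\rangle\ge0$. So $r$ lies in the ball with diameter $[\lambda u,e]$, and
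$$
\|r\|\le\tfrac12\big(\|e+\lambda u\|+\|e-\lambda u\|\big)\le\big(\|e\|^2+\lambda^2\|u\|^2\big)^{1/2}.
$$
Now let $\mu=aX\beta$. The optimality condition shows that $r=\Pi_C\mu$, where $C=\{u\in\operatorname{col}X:X^\top u\in\lambda K\}$. When $\tau_X(\beta)<\infty$, the face of $C$ exposed by $X\beta$ is $\{u\in\operatorname{col}X:X^\top u\in\lambda\partial R(\beta)\}$. Apply (19) with $z=0$.

For Lemma 2, define
$$
\mathcal W(C)=\sup\Big\{\mathbb E\|g-\Pi_C(\mu+g)+\Pi_C\mu\|^2:\ \|\Pi_C\mu\|<\lambda_0t'\Big\}.
$$
When $X=I$, we have $\hat\beta=y-\Pi_{\lambda_0K}y$. Hence $\mathcal W(\lambda_0K)\le\mathcal V_I(\lambda_0,t')$.

By (19) and Fatou's lemma, $\mathcal W(G)\le\mathcal W(C)$ for every exposed face $G$ of $C$. Every face $F$ of $K$ is reached by finitely many successive exposures, so $\mathcal W(\lambda_0F)\le\mathcal W(\lambda_0K)$. If $\tau(F)\le t$, let $c$ be the point of $F$ of least norm, and take $\mu=\lambda_0c$. This gives $\mathcal W(\lambda_0F)\ge\mathbb E\operatorname{dist}^2(g,\lambda_0(F-c))$. ∎

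### B. Proof of Theorem 3

Let $\tau(F)\le t$, so that $k_0=\operatorname{codim}F\le k$. For small $\eta>0$, choose $c$ in the relative interior of $F$ with $\|c\|\le t+\eta$. Put $A=F-c$ and $L=\operatorname{span}A$, and let $g_L$ be the projection of $g$ onto $L$.

Let $G$ be a proper face of $A$. Its point of least norm has inner product at least $\tau(G)^2>0$ with every point of $G$. Move this point slightly to a relative interior point $c_G$ such that $\langle c_G,x\rangle\ge(1-\eta)\tau(G)^2$ for all $x\in G$.

These points define a barycentric subdivision of $A$. Each chain $G_{k_0+1}\supset\cdots\supset G_d$, with $\operatorname{codim}G_i=i$, gives a simplicial cone spanned by the vectors $c_i=c_{G_i}$. The cones partition $L$ up to a null set. Within one cone, all inner products $\langle c_i,c_j\rangle$ are positive, and
$$
\langle c_i,c_j\rangle\ge r_i^2:=(1-\eta)(\tau_i-t-\eta)^2\qquad(j\ge i>k).
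$$

Condition on the cone that contains $g_L$, and write $g_L=\sum u_ic_i$. The vector $u$ has density proportional to $\exp(-\|\sum u_ic_i\|^2/2)$ on the positive orthant. Integration by parts in $u_i$ gives
$$
\mathbb E\big[u_i\langle c_i,g_L\rangle\big]=1.\tag{20}
$$
For $a=\sum_{i\le k}u_ic_i$, positivity and (20) give $\mathbb E\|a\|^2\le\mathbb E\langle a,g_L\rangle=k-k_0$.

For $i>k$, put $T_i=\sum_{j\ge i}u_j$. Then $\langle c_i,g_L\rangle\ge r_i^2T_i$ and $T_i^2-T_{i+1}^2\le2u_iT_i$. Summing and using (20) gives
$$
\mathbb ET_{k+1}^2\le2\sum_{i>k}r_i^{-2}.
$$
Both bounds hold in every cone, so they hold unconditionally.

The event $\{T_{k+1}\le\lambda_0\}$ has probability $q\ge1-2\lambda_0^{-2}\sum_{i>k}r_i^{-2}$. On this event, $g_L-a\in\lambda_0A$. So $Z=\operatorname{dist}(g,\lambda_0A)$ satisfies $Z^2\le\|a\|^2+\|g-g_L\|^2$ there, and the right side has mean at most $k$. Since $\operatorname{Var}Z\le1$, the triangle inequality gives $\sqrt q\,\mathbb EZ\le\sqrt k+1$. Thus $\mathbb EZ^2\le1+(\sqrt k+1)^2/q$. Let $\eta\to0$. ∎

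### C. Proof of Theorem 4

Work in $\operatorname{col}X\cong\mathbb R^r$, and consider the polytope $A=\{u:X^\top u\in\partial R(\beta)\}$. By monotonicity and (4), the left side of (18) is at most $f(l)=\mathbb E\operatorname{dist}^2(g,lA)$.

Let $u$ lie in the relative interior of a face $G$ of $A$. Let $F$ be the face of $K$ that has $X^\top u$ in its relative interior. The affine hull of $G$ is the preimage under $X^\top$ of the affine hull of $F$. So its point $o_G$ of least norm satisfies
$$
\operatorname{codim}G\le\operatorname{codim}F\le d_0+\|o_G\|^2 .
$$

Put $\theta=g-\Pi_{lA}g$, and let $G$ be the face for which $\Pi_{lA}g$ lies in the relative interior of $lG$. Then $\theta=P_Gg-l\,o_G$, where $P_G$ projects onto the orthogonal complement of the direction space of $G$. As a function of $l$, the quantity $\|\theta\|^2$ is continuously differentiable and piecewise quadratic. Hence $f'$ is Lipschitz, and
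$$
f'=-2\,\mathbb E\langle\theta,o_G\rangle,\qquad f''=2\,\mathbb E\|o_G\|^2\quad\text{almost everywhere}.
$$
Gaussian integration by parts gives
$$
f-\tfrac l2f'=\mathbb E\langle g,\theta\rangle=\mathbb E\operatorname{codim}G\le d_0+\tfrac12f''.
$$
That is, $f''+lf'-2f\ge-2d_0$.

The functions $1+l^2$ and $\mathbb E(|g_1|-l)_+^2$ solve the homogeneous equation. So the right side $f_0$ of (18) satisfies the same relation with equality. For $w=(f-f_0)/(1+l^2)$, it follows that
$$
\big((1+l^2)^2e^{l^2/2}w'\big)'\ge0.
$$
Thus $w'$ can change sign only from negative to positive. Finally, $w(0+)=0$, and $w(l)\to0$ as $l\to\infty$ because $f(l)/l^2\to S$. Hence $w\le0$. ∎

### D. Proof of Corollary 2

The dual ball is $K=K_1^p$, where $K_1=\{s\in\mathbb R^m:\langle s,\mathbf 1\rangle=0,\ \|s\|_1\le2\}$ [1]. The set $K_1$ contains the ball of radius $2/\sqrt m$ in $\mathbf 1^\perp$. So every point of a proper face of $K_1$ has squared norm at least $4/m$.

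Use Remark 2 with $Q=I+X^\top X$ and $\lambda_0=m$. Let $F=\prod_jF_j$ be a face of $K$ that contains a point $x$ with $\|Q^{-1/2}x\|\le2t$. Put $S=\{j:F_j\ne K_1\}$.

For $S'\subset S$ with $|S'|\le q$, let $x_{S'}$ be $x$ with its other blocks set to zero. Then
$$
\|x_{S'}\|^2\le2t\,\|Q^{1/2}x_{S'}\|\le2\sqrt2\,t\,\|x_{S'}\|.
$$
Hence $4|S'|/m\le8t^2$. Since $q>2mt^2$, this forces $|S|\le2mt^2$. The shift $c=x_S$ is admissible, because $\|Q^{-1/2}c\|\le\|c\|\le4t$.

Let $\xi=Q^{1/2}g$. Each block $\xi_j$ has covariance at most $2I$. A block in $S$ contributes at most $2m$ to $\mathbb E\operatorname{dist}^2(\xi,m(F-c))$. Any other block contributes at most
$$
2+\mathbb E(\|\xi_j\|-2\sqrt m)_+^2\le2+\operatorname{Var}\|\xi_j\|\le4.
$$
Since $Q^{-1/2}$ is a contraction, the profile at $(m,2t)$ is at most $4m^2t^2+4p\le8m^2t^2$. Lemma 1 gives $b_\lambda\le\lambda\tau_X(\beta^*)\le\lambda t$. Apply Theorem 1 with $V=8m^2t^2$, noting that $42(1+16\sqrt8)<2000$ and $\sqrt{56}<8$. ∎
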